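# The Label Cost of Objective-Irrelevant Uncertainty in Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Acquisition functions based on the mean objective cost of uncertainty (MOCU) aim to spend labels only on uncertainty that affects classification. Weighted MOCU is known to converge to the optimal classifier, but convergence does not bound the number of labels. We construct a weighted MOCU whose greedy learner nearly matches the Bayes-optimal adaptive policy, with an overhead that does not depend on the irrelevant uncertainty. Suppose there are $m$ classes and $N$ possible optimal classifiers, and that the unknown label probabilities of different candidates are independent given the optimal classifier. With $O(m\eta^{-2}T\log^2(1/\epsilon)\log(N/\epsilon))$ labels, the learner's expected excess error is at most $1+\eta$ times that of the best $T$-query policy, plus $4\epsilon$. The bound involves neither the noise level, nor the pool size, nor the size of the model class. For arbitrary priors, it holds against the best policy that is robust to the irrelevant uncertainty. We also show that existing acquisition functions can need exponentially more labels, and that, under a standard complexity assumption, no efficient learner matches the Bayes optimum in this way for all priors.

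## 1 INTRODUCTION

When labels are costly, a learner must decide which part of its uncertainty is worth resolving. In pool-based Bayesian classification, the best policy for a given budget solves a dynamic program over all query histories. This is rarely feasible, so in practice one maximizes an acquisition function, one query at a time.

Bayesian Active Learning by Disagreement (BALD) seeks information about the whole model (Houlsby et al., 2011), including parameters that have no effect on the optimal classifier. Expected Loss Reduction (ELR) targets the classification error itself (Roy & McCallum, 2001). Zhao et al. (2021a) used MOCU (Yoon et al., 2013) to explain why ELR gets stuck. They proposed a weighted MOCU that ignores *objective-irrelevant* uncertainty, and proved its convergence for binary labels and finite model classes. A smoother surrogate with a convergence guarantee followed (Zhao et al., 2021b). The stronger goal of that work, efficiency at both small and large budgets, was supported by experiments. We ask whether a weighted MOCU can provably compete with optimal planning without paying for irrelevant uncertainty.

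Known comparisons with the Bayes-optimal policy pay for all the uncertainty in the model. The bound of Golovin et al. (2010) absorbs the noise into the hypothesis. Chen et al. (2017) treat binary tests with known flip rates. Their overhead depends on the number of models and on the noisiest test, and their comparator must reach a polylogarithmically smaller error. The overhead of Gan et al. (2021) is inversely proportional to a separation parameter. These results concern identifying a target, rather than excess classification error. Mussmann (2026) bounds the risk ratio of myopic learning for linear regression, and Sloman et al. (2024) show how nuisance parameters can mislead a Bayesian active learner.

Other guarantees compare with worst-case optima. Price & Zhou (2023) compete with the best agnostic learner, up to a constant factor in total error. Foster et al. (2022) and Chen & Rakhlin (2025) characterize minimax performance through convex hulls of models. They pay only for the logarithm of the number of decisions or model groups, using algorithms that solve a min–max problem in each round. To our knowledge, no efficient method was known to approximate the Bayes-optimal *excess* error within a factor $1+\eta$ with polylogarithmic overhead under arbitrary noise, even for finite model classes.

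The following example shows the difficulty. Suppose two classifiers disagree at one very noisy point. Every other candidate has a known optimal label and an unknown noise level. One of these noise levels reveals which classifier is right, and the rest are useless. BALD has no reason to prefer the useful candidate. Neither does ELR or weighted MOCU, if its first few labels carry no information about the classifier. A good learner must recognize the long-term value of this one noise level while ignoring all the others.

We make four contributions. 1. We show that ELR, BALD and the original weighted MOCU can be exponentially inefficient, even with only two possible optimal classifiers. 2. We construct a new weighted MOCU for any number of classes. 3. We prove that it competes with the Bayes-optimal policy when the irrelevant uncertainty is local to each candidate, and with the best robust policy for every prior. 4. We show that the first comparison cannot be extended efficiently to all priors.

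## 2 BACKGROUND

**Optimal Bayesian classifier.** Let $\mathcal X$ be a finite pool with test distribution $p(x')$, and let $\mathcal Y$ contain $m\ge2$ labels. A model $\theta$ specifies probabilities $p(y|x,\theta)$. It has a distribution $\pi$ on an arbitrary measurable space $\Theta$. The regret of predicting $y'$ at $x'$ is

$$r_\theta(x',y')=\max_y p(y|x',\theta)-p(y'|x',\theta)\in[0,1].$$

The excess error of a classifier $\psi$ is $\sum_{x'}p(x')r_\theta(x',\psi(x'))$. Write $R_{x',y'}(\pi)=\mathbb E_\pi[r_\theta(x',y')]$. The optimal Bayesian classifier (OBC) predicts a label minimizing $R_{x',y'}(\pi)$. The optimal classifier of model $\theta$, with ties broken in a fixed way, is denoted by $\psi_\theta$.

**Active learning.** A query at $x$ returns a label drawn from $p(\cdot|x,\theta)$. As in the analysis of Zhao et al. (2021a), labels are independent given $\theta$ and queries may be repeated. We write $\pi^t$ for the posterior after $t$ queries, and $p(y|x)=\mathbb E_\pi[p(y|x,\theta)]$ for the predictive distribution.

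A $T$-query policy makes $T$ adaptive, possibly randomized queries and outputs a classifier $\hat\psi$. Let $\mathrm{OPT}_T(\pi)$ be the least expected excess error of such a policy when $\theta\sim\pi$.

## 3 NEAR-OPTIMAL MOCU-BASED ACTIVE LEARNING

### 3.1 MOCU AND OBJECTIVE-IRRELEVANT UNCERTAINTY

MOCU is the expected excess error of the OBC:

$$\mathcal M(\pi)=\sum_{x'}p(x')K(x',\pi),\qquad K(x',\pi)=\min_{y'}R_{x',y'}(\pi).\tag{1}$$

To specify which uncertainty we pay for, fix a measurable *descriptor* $Z=Z(\theta)$ with $N$ values. Put $\Theta_z=\{\theta:Z(\theta)=z\}$ and $\pi(z)=\pi(\Theta_z)$. The main example is $Z=\psi_\theta$. The uncertainty left inside $\Theta_z$ then has no effect on the optimal classifier, although it may have infinite entropy.

We call $\pi$ **local** if the vectors $p(\cdot|x,\theta)$, $x\in\mathcal X$, are independent given $Z$. Their conditional laws may depend on $x$ and $Z$ in any way. Bayes' rule preserves locality, since each likelihood factor involves only one vector.

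For other priors we use a second benchmark. Given a distribution $\nu$ on $\Theta_z$, run a policy $A$ with independent labels from $\mathbb E_\nu[p(\cdot|x,\theta)]$ and score its output with the regrets $\mathbb E_\nu[r_\theta]$. Let $\rho(A,z)$ be the supremum of its expected score over $\nu$, and define

$$\mathrm{ROB}_T(\pi)=\inf_{A}\sum_z\pi(z)\rho(A,z),\tag{2}$$

where $A$ ranges over $T$-query policies. This comparator uses the prior on $Z$ and must be robust to the rest. It is a Bayesian version of the convex-hull benchmarks of Foster et al. (2022) and Chen & Rakhlin (2025). If $\Theta$ is finite and $Z=\theta$, then $\mathrm{ROB}_T=\mathrm{OPT}_T$.

Each of $\mathcal M$, $\mathrm{OPT}_T$ and $\mathrm{ROB}_T$ is an infimum of linear functions of $\pi$. Posteriors form a martingale, so **all three are supermartingales along any learning procedure**.

### 3.2 ANALYSIS OF EXISTING METHODS

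Consider binary labels and put $\xi_x=p(1|x,\theta)$. Fix bounded measurable functions $f_0=1,f_1,\dots,f_k$ on $[0,1]$. A *$k$-feature rule* chooses queries, possibly at random, from the test distribution, the history, and the current and past posterior expectations

$$\mathbb E_{\pi^t}\Big[\mathbf 1\{Z=z\}\prod_x f_{i_x}(\xi_x)\Big],\qquad i_x\in\{0,\dots,k\}.$$

ELR with any fixed look-ahead depth is such a rule, with monomials as features. So are entropy sampling and expected predictive information gain (Bickford Smith et al., 2023). BALD uses $\xi$ and its binary entropy. The weighted MOCU of Zhao et al. (2021a) uses $\xi$, $\xi^2$, $\max(\xi,1-\xi)$ and $\xi\max(\xi,1-\xi)$.

**Proposition 1** *For every $k$-feature rule and every $n\ge1$, there is a local prior on a finite $\Theta$, with $Z=\psi_\theta$ and $N=2$, on which the rule satisfies*

$$\mathbb E[\mathcal M(\pi^n)]\ge\frac1{64\sqrt n},\qquad\text{while}\qquad \mathrm{OPT}_T(\pi^0)\le e^{-T/(18(k+1)^2)}\ \text{ for all }T\ge1.$$

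The next result limits what any efficient replacement can achieve when irrelevant uncertainty is shared among candidates.

**Proposition 2** *There is a family of succinctly described binary problems with polynomial-time posterior updates, in which $Z$ is the optimal label at the only test point, with the following property. Suppose that, for some constant $c$, a polynomial-time learner achieves $\mathbb E[\mathcal M(\pi^n)]\le2\,\mathrm{OPT}_T(\pi^0)+4\epsilon$ on this family whenever $\epsilon\le e^{-2}$ and $n\ge T\ln^c(1/\epsilon)$. Then NP has randomized quasi-polynomial-time algorithms.*

Both propositions are proved in Appendix B.

### 3.3 ACTIVE LEARNING WITH A TEMPERED WEIGHTED MOCU

Fix a budget $n$ and an accuracy $0<\epsilon\le e^{-2}$, and set

$$\alpha=\frac1{3\ln(N/\epsilon)},\qquad\beta=\frac1{\ln(1/\epsilon)},\qquad\lambda=\frac{3\ln(1/\epsilon)}n.$$

For a triple $j=(x',y',z)$, let $R_j(\pi)=\mathbb E_\pi[r_\theta(x',y')\mathbf 1\{Z=z\}]$. We first temper MOCU:

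$$S_{x',y'}(\pi)=\sum_z R_{x',y',z}(\pi)^{1-3\alpha}\,\pi(z)^{\alpha},\tag{3}$$

$$G(x',\pi)=\Big(\min_{y'}S_{x',y'}(\pi)\Big)^{1-\beta}\prod_{y'}S_{x',y'}(\pi)^{\beta/m},\tag{4}$$

$$\Psi(\pi)=\epsilon+\sum_{x'}p(x')G(x',\pi).\tag{5}$$

The powers in (3) reward information about $Z$ even when the OBC does not change. The product in (4) gives every label some weight. Both changes are small enough to keep $\Psi$ within a constant factor of $\mathcal M+\epsilon$.

Next we account for the long-term value of a single candidate. For a depth $H\ge0$, let $V_0(x,\pi)=\Psi(\pi)$ and

$$V_{h+1}(x,\pi)=\min\Big\{\Psi(\pi),\ e^{\lambda}\,\mathbb E_{p(y|x)}\big[V_h(x,\pi(\cdot|x,y))\big]\Big\},\qquad\Phi(\pi)=\min_xV_H(x,\pi).\tag{6}$$

By backward induction, $V_h(x,\pi)$ is the minimum of $\mathbb E[e^{\lambda\tau}\Psi(\pi(\cdot|D))]$ over stopping times $0\le\tau\le h$, where $D$ consists of $\tau$ labels of $x$. Our weighted MOCU and acquisition function are

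$$\mathcal M^w(\pi)=\Phi(\pi)-\epsilon,\qquad U^w(x;\pi)=\mathcal M^w(\pi)-\mathbb E_{p(y|x)}[\mathcal M^w(\pi(\cdot|x,y))].\tag{7}$$

This has the form used by Zhao et al. (2021a), with weight $\mathcal M^w/\mathcal M$. For $H=0$ it is a closed-form myopic rule. For $H>0$ the weight includes a stopping problem for one candidate at a time. Proposition 1 shows that no fixed depth suffices for all local priors.

The ingredients have precedents. Exponents within $O(1/\log N)$ of one are familiar from $p$-norm algorithms (Gentile, 2003), and Chen et al. (2017) analyze a related entropy-weighted auxiliary function. Looking ahead on a single alternative appears in Frazier & Powell (2010) and in the blinkered policy of Hay et al. (2012).

---

**Algorithm 1** Active learning with the tempered weighted MOCU

1. **for** $t=0,\dots,n-1$ **do**
2. &emsp;Compute $U^w(x;\pi^t)$ for all $x$ from (3)–(7).
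3. &emsp;Query any maximizer and update the posterior to $\pi^{t+1}$.
4. **return** the OBC of $\pi^n$.

---

For $H=0$ and finite $\Theta$, an iteration takes $O(m^2|\mathcal X|^2|\Theta|)$ operations, as for ELR. For general $H$, the states in (6) are label counts, so an iteration uses $O\big(m^2N|\mathcal X|^3\binom{H+m}{m}\big)$ posterior expectations. Under a local prior these reduce to integrals over the label probabilities of single candidates. With $H=n$ and fixed $m$, their number is polynomial in $|\mathcal X|$, $N$ and $n$.

**Theoretical label complexity guarantee.** We state five lemmas, proved in Appendix A, and then derive the main theorem.

**Lemma 1** *We have $\mathcal M^w\ge0$, with equality exactly when $\mathcal M=0$, and $U^w\ge0$. Moreover, $U^w(x;\pi)=0$ if $K(x,\pi)=0$ and $p(\cdot|x,\theta)$ is independent of $\big(Z,(p(\cdot|x',\theta))_{x'\ne x}\big)$.*

Thus purely irrelevant candidates have no value. For data $D$ of positive probability and a triple $j=(x',y',z)$ with $R_j(\pi)>0$, put

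$$\ell_j=\frac{R_j(\pi(\cdot|D))}{R_j(\pi)},\qquad\tilde\ell_j=\frac{\pi(z|D)}{\pi(z)}.$$

All sums over $j$ range over such triples. We also write $\phi(\ell)=(1-\sqrt\ell)^2$.

**Lemma 2** *We have $\mathcal M+\epsilon\le\Psi\le\min\{3,\,9(\mathcal M+\epsilon)\}$. For each $\pi$ there are numbers $\kappa_j\ge0$ with $\epsilon+\sum_j\kappa_j=\Psi(\pi)$ such that*

$$\Psi(\pi(\cdot|D))\le\epsilon+\sum_j\kappa_j\,\ell_j^{1-3\alpha}\tilde\ell_j^{\alpha}\quad\text{for all }D,\tag{8}$$

$$\kappa_j\ge\frac{\beta}{em}\,p(x')K(x',\pi)\frac{R_j(\pi)}{R_{x',y'}(\pi)}\quad\text{whenever }K(x',\pi)\ge\epsilon.\tag{9}$$

Call $\pi$ **settled** if $\mathbb E_{p(y|x)}[\Phi(\pi(\cdot|x,y))]>e^{-\lambda}\Phi(\pi)$ for every $x$. At a settled posterior, no single candidate supplies relevant information quickly.

**Lemma 3** *Let $\pi$ be settled and $8\lambda T\le\alpha$. Draw $\theta\sim\pi$, and let $D$ consist of labels of one candidate up to a stopping time $\tau\le\min\{T,H+1\}$. Then*

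$$\sum_j\kappa_j\,\mathbb E[\phi(\ell_j)+\phi(\tilde\ell_j)]\le\frac{8\lambda}{\alpha}\,\Psi(\pi)\,\mathbb E[\tau].$$

The next lemma shows that switching adaptively among independent candidates does not help much. Represent the labels as an array with one row of length $T$ per candidate. A query reads the next entry of the chosen row.

**Lemma 4** *Let $P=\bigotimes_xP_x$ and $Q=\bigotimes_xQ_x$ be laws of the array, with $P_x\ll Q_x$. Run a deterministic $T$-query policy. Let $\tau_x$ be the number of entries read in row $x$, let $L^{(x)}$ be their likelihood ratio, and let $L=\prod_xL^{(x)}$. Then*

$$\mathbb E_Q[(1-\sqrt L)_+^2]\le8\sum_x\mathbb E_Q[\phi(L^{(x)})].\tag{10}$$

*Suppose also that each row is i.i.d. under both laws, and let $\delta_x$ be the $Q$-expectation of $\phi$ at the likelihood ratio of one entry of row $x$. Then*

$$\mathbb E_Q[(1-\sqrt L)_+^2]\le2\sum_x\delta_x\,\mathbb E_Q[\tau_x].\tag{11}$$

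Inequality (11) is a form of the known subadditivity of Hellinger distance (cf. Jayram, 2009). Inequality (10) allows dependence within a row, which unknown noise levels create. We now impose the budget condition

$$n\ \ge\ 480^2\,\frac{m}{\eta^2}\,T\,\ln^2(1/\epsilon)\,\ln(N/\epsilon),\qquad T\ge1,\quad0<\eta\le1.\tag{12}$$

**Lemma 5** *If (12) holds and $\pi$ is settled, then $\mathcal M(\pi)\le(1+\eta)\mathrm{ROB}_T(\pi)+3\epsilon$. If, in addition, $\pi$ is local and $H\ge T-1$, then $\mathcal M(\pi)\le(1+\eta)\mathrm{OPT}_T(\pi)+3\epsilon$.*

In other words, the learner slows down only when the comparator also has little left to gain.

**Theorem 1** *Run Algorithm 1 from a prior $\pi^0$. The following hold simultaneously for all $T$ and $\eta$ satisfying (12).*

*(a) For every prior and every $H\ge0$,*

$$\mathbb E[\mathcal M(\pi^n)]\le(1+\eta)\,\mathrm{ROB}_T(\pi^0)+4\epsilon.$$

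*(b) For every local prior and $H=n$,*

$$\mathbb E[\mathcal M(\pi^n)]\le(1+\eta)\,\mathrm{OPT}_T(\pi^0)+4\epsilon.$$

**Proof.** Let $\sigma$ be the first $t<n$ at which $\pi^t$ is settled, with $\sigma=n$ if there is none. The algorithm minimizes the expected next value of $\Phi$, so $e^{\lambda(t\wedge\sigma)}\Phi(\pi^{t\wedge\sigma})$ is a supermartingale. Since $\epsilon\le\Phi\le\Psi\le3$,

$$\Pr(\sigma=n)\le\frac{3e^{-\lambda n}}{\epsilon}=3\epsilon^2\le\epsilon.$$

Let $B=\mathrm{ROB}_T$ in case (a) and $B=\mathrm{OPT}_T$ in case (b). In case (b), every posterior is local and $H\ge T$. Apply Lemma 5 on $\{\sigma<n\}$ and the bound $\mathcal M\le1$ on $\{\sigma=n\}$. Optional stopping for $\mathcal M(\pi^t)$ and $B(\pi^t)$ then gives

$$\mathbb E[\mathcal M(\pi^n)]\le\mathbb E[\mathcal M(\pi^\sigma)]\le(1+\eta)\mathbb E[B(\pi^\sigma)]+4\epsilon\le(1+\eta)B(\pi^0)+4\epsilon.\qquad\blacksquare$$

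## 4 CONSEQUENCES FOR STANDARD MODELS

**Unknown noise.** Take any prior on a set $\mathcal H$ of optimal classifiers, with conditionally independent noise at the candidates. Theorem 1(b) applies with $N=|\mathcal H|$. On the problems of Proposition 1, it gives excess error $\exp(-\Omega((n/k^2)^{1/4}))$ for large $n$, whereas the $k$-feature rule has excess error $\Omega(n^{-1/2})$. For the independent Beta bins used by Zhao et al. (2021a), we may take $Z$ constant. The overhead is then $O(\eta^{-2}\log^3(1/\epsilon))$ for any number of bins.

**Finite and parametric models.** For finite $\Theta$, take $Z=\theta$. By Theorem 1(a), the closed-form rule $H=0$ already competes with $\mathrm{OPT}_T$ for every prior and every noise distribution.

More generally, partition $\Theta$ so that, at every candidate, the label laws of models in one cell differ by at most $\delta=\epsilon/(n+2)$ in total variation. Their regrets differ by at most $2\delta$. Coupling the $T$ labels gives $\mathrm{ROB}_T\le\mathrm{OPT}_T+(T+2)\delta$. Hence (12) implies

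$$\mathbb E[\mathcal M(\pi^n)]\le(1+\eta)\mathrm{OPT}_T(\pi^0)+5\epsilon$$

for every prior. For Lipschitz models with $d$ bounded parameters, such as logistic regression with bounded weights and features, $\ln N=O(d\ln(n/\epsilon))$.

**Arbitrarily correlated noise.** Take $Z=\psi_\theta$. Suppose that the models with a given optimal classifier form a convex set of label laws, as under bounded (Massart) noise. Then $\rho(A,z)$ is the worst-case excess error of $A$ on $\Theta_z$, so $\mathrm{ROB}_T$ is at most the minimax excess error. Under every prior, the closed-form rule therefore competes with the worst-case guarantee of every active learner for that noise model.

**Unknown budget and multi-class convergence.** Run Algorithm 1 in consecutive epochs $i=0,1,\dots$ with $n_i=2^i$ and $\epsilon_i=e^{-2}2^{-i}$, keeping all data. At time $t\ge1$, the last completed epoch has length above $t/4$. Apply Theorem 1 conditionally at the start of that epoch. By the supermartingale properties in Section 3.1, its bounds hold at time $t$, with parameters $n_i,\epsilon_i$ and the original prior.

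With $Z=\psi_\theta$, uniform querying and majority votes show that $\mathrm{ROB}_T\to0$. The nonnegative supermartingale $\mathcal M(\pi^t)$ therefore tends to zero in mean and almost surely, for every prior and any number of classes.

## 5 CONCLUSIONS

A suitably weighted MOCU nearly attains the Bayes-optimal excess error at every budget. Irrelevant uncertainty that is local to candidates adds nothing to its label overhead. When that uncertainty is shared, the same learner matches the best robust policy, while matching the Bayes optimum is computationally hard. Our results are theoretical. The constant in (12) is large, and we do not claim that its dependence on $m$, $\eta$ or the logarithms is optimal. Sharpening these factors and testing the method empirically remain open.

# Appendix

## A. PROOFS OF LEMMAS

Throughout, $\alpha\le1/6$ and $\beta\le1/2$.

**Proof of Lemma 1.** Since $R_j\le\pi(z)$, we have $S_{x',y'}=0$ exactly when $R_{x',y'}=0$. Thus $G(x',\pi)=0$ exactly when $K(x',\pi)=0$, and $\Psi=\epsilon$ exactly when $\mathcal M=0$. The continuation value in (6) is at least $e^\lambda\epsilon>\epsilon$. This proves the first assertion.

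Each summand in (3) is a product of powers of nonnegative linear functions, with exponents summing to at most one, so it is concave in $\pi$. The function $G$ is a minimum of weighted geometric means of the $S_{x',y'}$. Hence $\Psi$ is concave. For any label string $D$, the map $\pi\mapsto\Pr_\pi(D)\Psi(\pi(\cdot|D))$ is the perspective of $\Psi$ composed with a linear map, so it is also concave. By its stopping-time representation, $\Phi$ is a minimum of positive combinations of these maps. Jensen's inequality gives $U^w\ge0$.

The hypotheses of the last assertion persist under all updates. Under them, $G(x,\cdot)=0$, and labels of $x$ do not change the joint law of $Z$ and the other candidates' probabilities. This law determines $\Psi$ and all $V_h(x',\cdot)$ with $x'\ne x$. Also $V_h(x,\cdot)=\Psi$. So a label of $x$ leaves $\Phi$ unchanged. $\blacksquare$

**Proof of Lemma 2.** From $R_j\le\pi(z)\le1$ we obtain $R_j\le R_j^{1-3\alpha}\pi(z)^\alpha\le R_j^{1-3\alpha}$. Summing over $z$, using concavity and $(N/\epsilon)^{3\alpha}=e$, gives

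$$R_{x',y'}\le S_{x',y'}\le N^{3\alpha}R_{x',y'}^{1-3\alpha}\le e\max\{R_{x',y'},\epsilon\}\le e.\tag{13}$$

Since $\epsilon^{-\beta}=e$, it follows that

$$K\le G\le e\max\{K,\epsilon\}^{1-\beta}\le\min\{e,\ e^2(K+\epsilon)\}.$$

Averaging over $x'$ and adding $\epsilon$ proves the bounds on $\Psi$.

If $K(x',\pi)=0$, then $G(x',\cdot)$ vanishes at $\pi$ and at all its posteriors, and we set the corresponding $\kappa_j$ to zero. Otherwise, let $y^*$ minimize $S_{x',y'}(\pi)$, and put $c_{y'}=\beta/m+(1-\beta)\mathbf 1\{y'=y^*\}$. These numbers sum to one. For $\pi'=\pi(\cdot|D)$, the weighted AM–GM inequality gives

$$G(x',\pi')\le\prod_{y'}S_{x',y'}(\pi')^{c_{y'}}\le G(x',\pi)\sum_{y'}c_{y'}\frac{S_{x',y'}(\pi')}{S_{x',y'}(\pi)}.$$

Define

$$\kappa_j=p(x')\,G(x',\pi)\,c_{y'}\,\frac{R_j(\pi)^{1-3\alpha}\pi(z)^\alpha}{S_{x',y'}(\pi)}.$$

Then $\epsilon+\sum_j\kappa_j=\Psi(\pi)$. Triples with $R_j(\pi)=0$ also have $R_j(\pi')=0$, so expanding $S_{x',y'}(\pi')$ yields (8). If $K(x',\pi)\ge\epsilon$, then (13) gives $S_{x',y'}\le eR_{x',y'}$. Together with $G\ge K$, $c_{y'}\ge\beta/m$ and $R_j^{1-3\alpha}\pi(z)^\alpha\ge R_j$, this yields (9). $\blacksquare$

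**Proof of Lemma 3.** Let $C_x=e^\lambda\mathbb E_{p(y|x)}[V_H(x,\pi(\cdot|x,y))]$. Since $V_H(x,\cdot)\ge\Phi$ and $\pi$ is settled, $C_x>\Phi(\pi)$ for every $x$. On the other hand,

$$\min\{\Psi(\pi),\min_xC_x\}=\min_xV_{H+1}(x,\pi)\le\Phi(\pi).$$

Therefore $\Psi(\pi)\le\Phi(\pi)<C_x$, and $V_{H+1}(x,\pi)=\Psi(\pi)$ for every $x$. In particular,

$$\Psi(\pi)\le\mathbb E[e^{\lambda\tau}\Psi(\pi(\cdot|D))].\tag{14}$$

Write $\Delta_j=\phi(\ell_j)+\phi(\tilde\ell_j)$ and $I=\sum_j\kappa_j\mathbb E[\Delta_j]$. By AM–GM,

$$\ell_j^{1-3\alpha}\tilde\ell_j^\alpha\le F_j:=(1-4\alpha)\ell_j+2\alpha\sqrt{\ell_j}+2\alpha\sqrt{\tilde\ell_j}.$$

Optional stopping gives $\mathbb E[\ell_j]=\mathbb E[\tilde\ell_j]=1$. For any nonnegative $\ell$ of mean one, $\mathbb E[\sqrt\ell]=1-\frac12\mathbb E[\phi(\ell)]$. Hence $\mathbb E[F_j]=1-\alpha\mathbb E[\Delta_j]$. Since $\ell\le2+2\phi(\ell)$, we also have $F_j\le\max\{1,\ell_j,\tilde\ell_j\}\le2+2\Delta_j$.

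As $\lambda\tau\le1$, we have $e^{\lambda\tau}\le1+2\lambda\tau$. Combining (8) and (14),

$$\Psi(\pi)\le\mathbb E\Big[(1+2\lambda\tau)\Big(\epsilon+\sum_j\kappa_jF_j\Big)\Big]\le\Psi(\pi)-\alpha I+4\lambda\Psi(\pi)\mathbb E[\tau]+4\lambda TI.$$

The claim follows from $4\lambda T\le\alpha/2$. $\blacksquare$

**Proof of Lemma 4.** All expectations are under $Q$. Let $\mathcal F_t$ be the history after $t$ queries. Let $a_{x,t}$ be the square root of the likelihood ratio of the entries read so far in row $x$, and put $b_t=\prod_xa_{x,t}$.

The rows are independent, and step $t$ changes only the factor of the $\mathcal F_{t-1}$-measurable query $x_t$. Thus $a_{x,t}^2$ and $b_t^2$ are martingales of mean one, $a_{x,t}$ is a supermartingale, and $(1-a_{x,t})^2$ is a submartingale. Put

$$\delta=\sum_x\mathbb E[(1-a_{x,T})^2]=2\sum_x(1-\mathbb E[a_{x,T}]).$$

Let $\sigma$ be the first time that $b_t>2$ or some $a_{x,t}<1/2$, capped at $T$. On $\{t\le\sigma\}$ we have $b_{t-1}/a_{x_t,t-1}\le4$, so

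$$\mathbb E[b_{t-1}-b_t\mid\mathcal F_{t-1}]\le4\sum_x\mathbb E[a_{x,t-1}-a_{x,t}\mid\mathcal F_{t-1}].$$

The right side is always nonnegative. Summing over $t$ gives $1-\mathbb E[b_\sigma]\le2\delta$, and hence

$$\mathbb E[(1-b_\sigma)^2]=2(1-\mathbb E[b_\sigma])\le4\delta.$$

Let $E$ be the event that $a_{x,t}<1/2$ for some $x$ and $t$. Doob's maximal inequality and a union bound give $Q(E)\le4\delta$. Outside $E$, either $\sigma=T$ or $b_\sigma>2$. Therefore $(1-b_T)_+^2\le\mathbf 1_E+(1-b_\sigma)^2$, which proves (10).

For (11), let $\sigma$ instead be the first time that $b_t>2$, capped at $T$. On $\{t\le\sigma\}$, the conditional expected decrease of $b_t$ is $b_{t-1}\delta_{x_t}/2\le\delta_{x_t}$. Thus

$$\mathbb E[(1-b_T)_+^2]\le\mathbb E[(1-b_\sigma)^2]=2(1-\mathbb E[b_\sigma])\le2\sum_x\delta_x\mathbb E[\tau_x].\qquad\blacksquare$$

**Proof of Lemma 5.** By (12),

$$s:=80\sqrt{\frac{m\lambda T}{\alpha\beta}}=240\sqrt{\frac{mT\ln^2(1/\epsilon)\ln(N/\epsilon)}{n}}\le\frac\eta2.$$

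In particular, $8\lambda T\le\alpha$. Fix a deterministic $T$-query policy with output $\hat\psi$. For each benchmark we construct one reference law $Q$, and likelihood ratios $L_j$, such that the policy's expected score is

$$W=\mathbb E_Q\Big[\sum_{j=(x',y',z)}p(x')R_j(\pi)\,L_j\,\mathbf 1\{\hat\psi(x')=y'\}\Big]\tag{15}$$

and, with $g_j=(1-\sqrt{L_j})_+$,

$$\sum_j\kappa_j\mathbb E_Q[g_j^2]\le\frac{64\lambda T}{\alpha}\Psi(\pi).\tag{16}$$

*Robust benchmark.* For each $z$ with $\pi(z)>0$, choose $\nu=\pi(\cdot|z)$ in the definition of $\rho$. Let $W$ be the resulting score averaged over $z$. Under $Q$, let the entries be independent, with law $p(\cdot|x)$ in row $x$. Under $P_j$, let them be independent with law $\mathbb E_\pi[p(\cdot|x,\theta)\mid Z=z]$. Let $L_j$ be the likelihood ratio of the history under these two laws. Changing measure gives (15).

By Bayes' rule, the likelihood ratio of one label is $\tilde\ell_j$. Apply (11), then Lemma 3 with $\tau=1$, and use $\sum_x\tau_x=T$. This gives (16), even with 16 in place of 64.

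*Bayes benchmark.* Let $\pi$ be local, and let $W$ be the policy's expected excess error under $\pi$. Let $Q_x$ be the marginal law of row $x$ when $\theta\sim\pi$, and put $Q=\bigotimes_xQ_x$. Let $P_j$ be the law of the array when $\theta$ is drawn from

$$\pi_j(d\theta)=\frac{r_\theta(x',y')\mathbf 1\{Z=z\}}{R_j(\pi)}\,\pi(d\theta).$$

The factor $r_\theta(x',y')$ depends only on $p(\cdot|x',\theta)$. By locality, the rows are therefore independent under $P_j$. Their laws are absolutely continuous with respect to the $Q_x$, because $\pi_j\ll\pi$. With $L_j$ the likelihood ratio of the history, changing measure again gives (15).

By Bayes' rule, the likelihood ratio of a prefix $D$ of one row is $\ell_j$. Now condition under $Q$ on all rows except $x$. Row $x$ still has law $Q_x$, and $\tau_x$ is a stopping time for it, bounded by $T\le H+1$. Applying Lemma 3 and averaging over the other rows gives

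$$\sum_j\kappa_j\mathbb E_Q[\phi(L_j^{(x)})]\le\frac{8\lambda}{\alpha}\Psi(\pi)\mathbb E_Q[\tau_x].$$

Summing over $x$ and applying (10) proves (16).

*Bounding the score.* Let $\mathcal X_\epsilon=\{x':K(x',\pi)\ge\epsilon\}$. For $x'\in\mathcal X_\epsilon$, put $\mu_j=R_j/R_{x',y'}$ and $\Gamma_{x'}=\sum_{y',z}\mu_jg_j^2$. We have $\sum_z\mu_j=1$ and $L_j\ge1-2g_j$. So for every $y'$,

$$\sum_zR_jL_j\ge K(x',\pi)\sum_z\mu_jL_j\ge K(x',\pi)\big(1-2\sqrt{\Gamma_{x'}}\big).$$

Insert this in (15), discard the nonnegative terms outside $\mathcal X_\epsilon$, and apply Cauchy–Schwarz. Writing $\mathcal M=\mathcal M(\pi)$,

$$W\ge\mathcal M-\epsilon-2\Big(\mathcal M\sum_{x'\in\mathcal X_\epsilon}p(x')K(x',\pi)\,\mathbb E_Q[\Gamma_{x'}]\Big)^{1/2}.$$

By (9), (16) and Lemma 2, the sum is at most

$$\frac{em}{\beta}\cdot\frac{64\lambda T}{\alpha}\cdot9(\mathcal M+\epsilon)\le1600\,\frac{m\lambda T}{\alpha\beta}(\mathcal M+\epsilon).$$

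Hence $W\ge(1-s)\mathcal M-(1+s)\epsilon$. The distributions defining $W$ do not depend on the policy, so averaging extends this bound to randomized policies. The relevant benchmark $B$ therefore satisfies the same bound. Since $s\le\eta/2\le1/2$,

$$\mathcal M\le\frac{B+(1+s)\epsilon}{1-s}\le(1+\eta)B+3\epsilon.\qquad\blacksquare$$

## B. PROOFS OF THE PROPOSITIONS IN SECTION 3.2

Both constructions use a uniform bit $Z$ and a candidate $0$ with $\xi_0=\frac12+(2Z-1)\gamma$, where $n\gamma^2\le1/64$. Write $e_n=\min_z\pi^n(z)\le1/2$.

Call an experiment *null* if the labels of all other candidates are jointly independent of $Z$. In a null experiment, the two conditional laws of the history have Kullback–Leibler divergence at most $16n\gamma^2/(1-4\gamma^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Thus every learner satisfies

$$\mathbb E_{\rm null}[e_n]\ge1/4.\tag{17}$$

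**Proof of Proposition 1.** We use the standard device of moment matching. Take $k+2$ equally spaced points from $2/3$ to $1$. Some nonzero signed measure on these points annihilates $f_0,\dots,f_k$. Its normalized positive and negative parts $\nu_0,\nu_1$ have disjoint supports and give each $f_i$ the same mean.

Let $\gamma=1/(8\sqrt n)$ and $\mathcal X=\{0,\dots,4n\}$. Put test mass $1/2$ at $0$ and spread the rest uniformly. In the null problem, $\xi_1,\dots,\xi_{4n}$ are i.i.d. from $\nu_0$, independently of $Z$. Problem $u$ differs only in that $\xi_u\sim\nu_Z$. In all these problems the optimal label is 1 at every $x\ge1$. Hence $Z$ specifies the optimal classifier, the prior is local, and $\mathcal M(\pi^n)=\gamma e_n$.

Choose $u\ge1$ that the rule queries with probability at most $1/4$ in the null problem. Until $u$ is queried, all feature expectations agree between the null problem and problem $u$. Histories that avoid $u$ therefore have the same probabilities and the same posterior on $Z$ in both. By (17), in problem $u$,

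$$\mathbb E[\mathcal M(\pi^n)]\ge\gamma\Big(\frac14-\frac12\cdot\frac14\Big)=\frac1{64\sqrt n}.$$

A comparator can query $u$ for $T$ rounds, round the empirical mean to the grid, and read off $Z$. The grid spacing is $1/(3(k+1))$. By Hoeffding's inequality, its excess error is at most $2\gamma e^{-T/(18(k+1)^2)}$. $\blacksquare$

**Proof of Proposition 2.** In its parity-check form, the nearest codeword problem gives vectors $a_1,\dots,a_q\in\mathbb F_2^d$ and a nonzero vector $b$ in their span. It asks for the least number $T^*$ of these vectors that sum to $b$. Arora et al. (1997) show that approximating this optimum within $2^{\log^{0.4}q}$ is NP-hard under quasi-polynomial-time reductions.

Let $\theta$ be uniform on $\mathbb F_2^d$, let $Z=\langle b,\theta\rangle$, and take $\gamma=1/q$. Candidate $0$ is the only test point. Candidate $i\ge1$ returns $\langle a_i,\theta\rangle$ without noise. Posteriors are computable by Gaussian elimination, and $\mathrm{OPT}_{T^*}=0$.

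Run the assumed learner with $\epsilon=\gamma/16$ and $n=\lceil T^*\ln^c(16q)\rceil$. Since $T^*\le q$, we have $n\gamma^2\le1/64$ for large $q$. Here $\mathcal M(\pi^n)=2\gamma e_n$, so the guarantee gives $\mathbb E[e_n]\le1/8$.

Let $E$ be the event that $b$ lies in the span of the queried vectors. If a set of vectors does not span $b$, then $Z$ is independent of their inner products with $\theta$. Histories outside $E$ therefore have the same probabilities and the same posterior on $Z$ as in the null experiment where $Z$ is replaced by an independent bit. By (17), $1/8\ge1/4-\Pr(E)/2$, so $\Pr(E)\ge1/4$.

On $E$, Gaussian elimination expresses $b$ as a sum of at most $n$ queried vectors. We can simulate the labels ourselves, try every value of $T^*$, and repeat a constant number of times. This gives a randomized polynomial-time $O(\log^cq)$-approximation for the nearest codeword problem, and the conclusion follows. $\blacksquare$
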